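# Smooth state equations with non-smooth convex solution operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hintermüller and Stengl attached a subdifferential to solution operators that are convex with respect to a cone. For their semilinear equations it is a singleton once the nonlinearity is differentiable. We show that this fails for uniformly elliptic equations $-F(D^2y)=w$ with convex $F$, although their abstract theory covers these equations. In the unit ball of $\mathbb R^d$, $d\ge3$, we give an explicit real-analytic $F$ and a set of bounded loads, dense in $L^p$ for given $d<p<\infty$, at which the solution has a corner in every non-zero continuous direction and at every point of the ball. The same holds for all sufficiently accurate convex, uniformly elliptic $C^1$ regularizations of one piecewise affine function of three partial Laplacians. The example is sharp: if $F'$ is uniformly continuous, no corner occurs in the plane or at a continuous load.

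## 1 Introduction

A concave state equation with a comparison principle has a pointwise convex solution operator $S$. Hintermüller and Stengl [HS21] develop this observation for general cones. They define a subdifferential $D^*S$, compute it by an inversion formula, and derive chain rules for optimal control. In their examples, as in [CMWC18, RW19], several subgradients occur only because the state equation has a kink or an obstacle. For $-\Delta y+\Phi(y)=w$ with differentiable $\Phi$, the subdifferential is a singleton by [HS21, Theorem 11].

This suggests improving the inversion formula to an inverse function theorem: a well-posed, concave, uniformly elliptic equation with a smooth nonlinearity should have a differentiable solution operator. Regularizing the equation would then remove the need for a subdifferential. We show that there is no such theorem. Consider

$$-F(D^2y)=w\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1}$$

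where $\Omega\subseteq\mathbb R^d$ is the unit ball, $w\in L^p(\Omega)$ with $d<p<\infty$, and $F$ is convex, uniformly elliptic and independent of $x$. For $d=3$, one of our examples reads

$$-f_1(\partial_1^2y)-f_2(\partial_2^2y)-f_3(\partial_3^2y)=w$$

with explicit real-analytic $f_i$. For every $d\geq3$ we find a dense set of bounded loads $w$ such that the convex function $t\mapsto S(w+th)(x)$ has a corner at $t=0$ for **every** $x\in\Omega$ and **every** non-zero $h\in C(\overline\Omega)$ (Theorem 11). At these loads the subdifferential is infinite-dimensional. Conversely, if $F'$ is uniformly continuous, there are no corners for $d=2$ or for continuous $w$ (Theorem 12).

For Hölder data, Reisinger and Zhang [RZ21] derive a sensitivity equation for regularized Bellman equations, and they remark that their analysis generally requires Hölder spaces. Theorem 11 shows that for bounded data differentiability itself fails. Differentiability in the terminal datum of parabolic equations is studied in [CCLR26].

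The closest negative results are those of Nadirashvili [Nad97] and Safonov [Saf99], who proved non-uniqueness for linear equations with measurable coefficients in dimension $d\ge3$; see [LST26] for another pathology of such equations. There the coefficients can be chosen freely. Here they must equal $F'(D^2y)$ for a fixed $F$ and a single scalar function $y$. We therefore construct a version of their phenomenon with piecewise constant coefficients, realize it as a linearization, and repeat this in every open set. We use convex integration as in [MŠ03, Kir03, AFS08]. Making two fields parallel by laminates is in the spirit of [CGSW17].

Section 2 collects the elliptic estimates that we use. Section 3 gives a criterion for corners, and Section 4 constructs states that satisfy it. The two theorems and an application to optimal control follow in Section 5.

## 2 Notation and preliminaries

Let $d\ge2$ and $d<p<\infty$, and let $\Omega$ be the open unit ball. We set

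$$Y:=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)\subseteq C^1(\overline\Omega),\qquad W:=L^p(\Omega),$$

with cones of non-negative functions $K$ and $K_W$. Cubes are open and parallel to the axes. A function on a cube $Q$ is *piecewise constant* if it is constant on each of countably many disjoint cubes that cover $Q$ up to a null set.

Throughout, $F$ is a convex $C^1$ function on the symmetric $d\times d$ matrices with $\lambda_0\,\mathrm{Id}\le F'\le\lambda_1\mathrm{Id}$ for some $0<\lambda_0\le\lambda_1$. We write $A(y):=-F(D^2y)$. In the following known results, $b$ is a measurable symmetric matrix field with the same bounds as $F'$, and $B_r$ is a ball of radius $r$.

**(P1)** [GT01, Theorem 9.1] If $z\in W^{2,d}_{\rm loc}(B_r)\cap C(\overline{B_r})$ and $-b:D^2z\le h$, then
$$\sup_{B_r}z\le\sup_{\partial B_r}z^++Cr\|h^+\|_{L^d(B_r)}.$$

**(P2)** [GT01, Theorem 9.22] There is $q_0>0$ such that every $v\in W^{2,d}(B_{2r})$ with $v\ge0$ and $-b:D^2v\ge0$ satisfies
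$$\Big(r^{-d}\int_{B_r}v^{q_0}\Big)^{1/q_0}\le C\inf_{B_r}v.$$

**(P3)** [Win09, Theorem 4.6] The map $A:Y\to W$ is bijective, and $\|y\|_Y\le C(1+\|A(y)\|_W)$.

**(P4)** [CC95, Theorems 6.6 and 7.1, Chapter 9] Let $F(0)=0$. For continuous boundary data, $F(D^2v)=0$ has a solution $v\in C^2(B_1)\cap C(\overline{B_1})$, and $\|v\|_{C^{2,\alpha}(B_{1/2})}\le C\sup|v|$. If $z\in W^{2,p}(B_1)$ and $F(D^2z)$ is continuous, then
$$\|D^2z\|_{L^p(B_{1/2})}\le C\big(\sup|z|+\|F(D^2z)\|_{L^p(B_1)}\big).$$
Here $\alpha>0$ and $C$ depend only on $d,p,\lambda_0,\lambda_1$.

**(P5)** For $h\in L^p(B_r)$, the equation $-b:D^2z=h$ has a solution $z\in W^{2,d}(B_r)\cap C(\overline{B_r})$ with zero boundary values if $d=2$ [SS13, Theorem 3], or if $b$ has vanishing mean oscillation on $\mathbb R^d$ [CFL93].

## 3 Subdifferential and corners of the solution operator

Let $S:=A^{-1}$. For a finite Borel measure $y^*\ge0$ on $\Omega$, the subdifferential of [HS21, Definition 8] is

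$$D^*S(w)(y^*):=\partial j(w)\subseteq W^*,\qquad j(w):=\int_\Omega S(w)\,\mathrm dy^*.$$

Given $w$, we write $y:=S(w)$ and $Lz:=-F'(D^2y):D^2z$. By dominated convergence, $L$ is the Gâteaux derivative of $A$ at $y$. The first lemma specializes [HS21, Theorem 4 and Corollary 10] to (1).

**Lemma 1.** *The operator $S$ is $K$-convex, and $\sup|S(w+h)-S(w)|\le C\|h\|_{L^d}$. Moreover,*

$$L\big(S(w+h)-S(w)\big)\ge h\quad\text{for all }h\in W, \tag{2}$$

$$D^*S(w)(y^*)=\Big\{w^*\in W^*:\ w^*\ge0,\ \int w^*Lz=\int z\,\mathrm dy^*\text{ for all }z\in Y\Big\}. \tag{3}$$

*Proof.* We have $A(y_1)-A(y_0)=-b:D^2(y_1-y_0)$, where $b$ is the mean of $F'$ over the segment from $D^2y_0$ to $D^2y_1$. Hence (P1) gives the estimate and shows that $S$ is isotone. Since $A$ is $K_W$-concave, $S$ is $K$-convex. Inequality (2) is the tangent inequality for $F$.

A subgradient $w^*$ is non-negative because $j$ is isotone. It satisfies $t\int z\,\mathrm dy^*\ge\int w^*(A(y+tz)-A(y))$ for all $t\in\mathbb R$, which gives the equation in (3). The converse inclusion follows by multiplying (2) by $w^*$ and integrating. □

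For $h\in W$, the quotients $z_t:=(S(w+th)-S(w))/t$ are thus uniformly bounded and pointwise non-decreasing in $t\neq0$.

**Definition 2.** The *jump* of $S$ at $w$ in direction $h$ is the function

$$J(w;h):=\lim_{t\searrow0}(z_t-z_{-t})\ge0.$$

So $J(w;h)(x)>0$ means that $t\mapsto S(w+th)(x)$ has a corner at $0$. The directional derivative of $j$ is the support function of $\partial j(w)$, and therefore

$$\max_{w^*\in D^*S(w)(y^*)}\int w^*h\ -\min_{w^*\in D^*S(w)(y^*)}\int w^*h=\int J(w;h)\,\mathrm dy^*. \tag{4}$$

Corners can be detected by local solutions of the homogeneous adjoint equation.

**Lemma 3.** *Let $Q\subseteq\Omega$ be a cube. Let $\theta$ be measurable on $Q$ and bounded between two positive constants, and let $\kappa\in L^\infty(\Omega)$ have compact support in $Q$. Assume*

$$\int_Q\theta^{-1}Lv=\int_Q\kappa\,Lv=0$$

*for all $v\in W^{2,p}(Q)$ with compact support. If $h\in W$ and $\int\kappa h\ne0$, then $J(w;h)>0$ everywhere in $\Omega$.*

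*Proof.* Choose $\zeta\in C_c^\infty(Q)$ with $\zeta\ge0$ and $\zeta=1$ near the support of $\kappa$. For $t>0$ put $v_t:=z_t-z_{-t}\ge0$. By (2) we have $Lz_t\ge h\ge Lz_{-t}$. Since $\int\kappa Lz_t=\int\kappa L(\zeta z_t)=0$,

$$\Big|\int\kappa h\Big|=\Big|\int\kappa\,(Lz_t-h)\Big|\le\int|\kappa|\,Lv_t\le C\int\zeta^2\theta^{-1}Lv_t. \tag{5}$$

We bound the right-hand side with test functions of Moser type. Let $v:=v_t+\varepsilon$ with $\varepsilon>0$, so that $Lv\geq0$. The identity for $\theta^{-1}$, applied to $\zeta^2v$, gives

$$\int\zeta^2\theta^{-1}Lv\le C\int(\zeta|\nabla v|+v).$$

Next, $L(v^{1/2})\ge\frac{\lambda_0}4v^{-3/2}|\nabla v|^2$. The same identity, applied to $\zeta^2v^{1/2}$, therefore gives

$$\int\zeta^2v^{-3/2}|\nabla v|^2\le C\int\big(\zeta v^{-1/2}|\nabla v|+v^{1/2}\big).$$

By Young's inequality, the left-hand side is at most $C\int v^{1/2}$. The Cauchy–Schwarz inequality then yields $\int\zeta|\nabla v|\le C\|v\|_{L^{3/2}}$. Letting $\varepsilon\to0$, we obtain from (5)

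$$\Big|\int\kappa h\Big|\le C\|v_t\|_{L^{3/2}(\Omega)}, \tag{6}$$

with $C$ independent of $t$.

Suppose that $J(w;h)$ vanishes at a point of a ball $B_r$ with $B_{2r}\subseteq\Omega$. By (P2), applied to $v_t$, it vanishes a.e. in $B_r$. A chain of balls shows that it vanishes a.e. in $\Omega$. Then $v_t\to0$ in $L^{3/2}(\Omega)$ by dominated convergence, which contradicts (6). □

## 4 Construction by laminates

Let $\mathcal B=\sum_{|\alpha|=2}\mathcal B_\alpha\partial^\alpha$ have constant coefficients and map $\mathbb R^n$-valued to $\mathbb R^N$-valued functions. Its *wave cone* is

$$\Lambda:=\{\mathcal B(\xi)c:\ \xi\in\mathbb R^d,\ c\in\mathbb R^n\},\qquad \mathcal B(\xi):=\sum_{|\alpha|=2}\xi^\alpha\mathcal B_\alpha.$$

*Laminates* are defined inductively. Dirac measures are laminates, and so is a convex combination of two laminates whose barycentres differ by an element of $\Lambda$. Replacing an atom of a laminate by a laminate with that barycentre gives a laminate.

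Let $E^{\rm lc}$ be the set of barycentres of laminates supported in $E$. Then $(E^{\rm lc})^{\rm lc}=E^{\rm lc}$. Translating laminates shows that $E^{\rm lc}$ is open if $E$ is open. We also use the following fact.

**(B)** If the edges of a product of open intervals have directions in $\Lambda$, then each of its points is the barycentre of a laminate in this box with an atom at any prescribed point of the box. To see this, split one coordinate at a time and give the prescribed value a small weight.

Finally, $\mathcal V(Q)$ is the closure of $\mathcal BC_c^\infty(Q;\mathbb R^n)$ in $L^p$. Its elements have mean zero and are extended by zero. The next lemma is standard in convex integration, and its proof is in the appendix.

**Lemma 4.** *Let $U=U^{\rm lc}$ be bounded and open. Let $\nu$ be a laminate in $U$ with barycentre $z$, let $Q$ be a cube, and let $\varepsilon\in(0,1)$.*

*(i) Let $\varphi$ be smooth on an open set $O$, and let $Z=z_0+\mathcal B\varphi$, $z_0\in\mathbb R^N$, take values in $U$. For every sufficiently small cube $Q'$ centred in a given compact subset of $O$, there is $\psi\in C_c^\infty(Q')$ such that $Z+\mathcal B\psi$ takes values in $U$ and is constant on the concentric cube of half the side length.*

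*(ii) There is $\varphi\in C_c^\infty(Q)$ such that $z+\mathcal B\varphi$ takes values in $U$ and equals each atom $z'$ of $\nu$ on a finite union of cubes of measure at least $(1-\varepsilon)\nu(\{z'\})|Q|$.*

*(iii) Let $T\subseteq U$ and $\delta>0$. Assume that every point of $U$ is the barycentre of a laminate in $U$ giving $T$ weight at least $\delta$. Then there is a piecewise constant $Z:Q\to T$ with $Z-z\in\mathcal V(Q)$ and $|\{Z=z'\}|\ge(1-\varepsilon)\nu(\{z'\})|Q|$ for all $z'\in T$.*

For the rest of this section let $d\ge3$, and put

$$\Delta_1:=\partial_1^2,\qquad\Delta_2:=\partial_2^2,\qquad\Delta_3:=\partial_3^2+\dots+\partial_d^2,\qquad\mathcal D:=(\Delta_1,\Delta_2,\Delta_3).$$

### 4.1 Application to the adjoint equation

For $\mathbb R^2$-valued functions $\varphi_1,\varphi_2,\varphi_3$ take

$$\mathcal B\varphi:=(\Delta_2\varphi_3-\Delta_3\varphi_2,\ \Delta_3\varphi_1-\Delta_1\varphi_3,\ \Delta_1\varphi_2-\Delta_2\varphi_1).$$

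Since $\sum_i\Delta_i(\mathcal B\varphi)_i=0$, we have

$$\int_Q\sum_iV_i\,\Delta_iv=0\quad\text{for all }V\in\mathcal V(Q),\ v\in W^{2,p}(Q). \tag{7}$$

The wave cone contains every triple in $(\mathbb R^2)^3$ with one zero entry. So a triple $P=(P_1,P_2,P_3)$ may be split in any way that *freezes* one entry.

We write $P_i=s_i(1,r_i)$ and call $s_i>0$ the *mass* and $r_i$ the *slope* of $P_i$. With $I:=(1/200,200)$, define two bounded sets of triples:

- $T$ consists of those with masses in $I$ and $r_1=r_2=r_3\in(-1,1)$.
- $\Sigma$ consists of those for which some ordering $(i,j,k)$ of the indices satisfies
$$r_i=r_j=r,\quad r_k=r+\eta,\quad|r|+25|\eta|<1,\quad s_i,\ s_j,\ s_k/6\in(0.99,1.01).$$

Two slopes can be aligned by one splitting. If $r_j=c-g$, $r_k=c+g$ and $\beta\in(0,1)$, then $(P_j,P_k)$ is the midpoint of the two pairs

$$\Big((1\mp\beta)s_j\,(1,c\pm g/\beta),\ \ (1\pm\beta)s_k\,(1,c\pm g/\beta)\Big). \tag{8}$$

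The main point is to align all three slopes while the masses stay in $I$.

**Lemma 5.** *Every $P\in\Sigma$ is the barycentre of a laminate in $\Sigma\cup T$ giving $T$ weight at least $0.84$.*

*Proof.* The first two steps reduce $|\eta|$, and the last two restore the masses.

*Step 1.* Freeze $P_i$ and keep the masses. With equal weights, replace $(r_j,r_k)$ by

$$(r-\tfrac23\eta,\ r+\tfrac23\eta)\qquad\text{and}\qquad(r+\tfrac23\eta,\ r+\tfrac43\eta).$$

In the second triple, exchange the names $i$ and $j$. Both triples then satisfy $(r_i,r_j,r_k)=(c,c-g,c+g)$ with $g=\frac23\eta$ and $c\in\{r,r+g\}$.

*Step 2.* Freeze $P_i$ and apply (8) with $\beta=5/6$. Each resulting triple has $r_j=r_k=r'$ and $r_i=r'+\eta'$, where

$$r'=c\pm\tfrac45\eta,\qquad|r'-r|\le1.5|\eta|,\qquad|\eta'|=0.8|\eta|.$$

Its masses satisfy $s_i\in(0.99,1.01)$, $s_j\in(0.165,2)$ and $s_k\in(0.99,12)$.

*Step 3.* Freeze $P_k$. Split off, with weight $0.84$, the triple with all slopes $r'$ and masses

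$$\frac{s_i-0.96}{0.84},\qquad\frac{s_j-0.16}{0.84},\qquad s_k,$$

listed in the order $i,j,k$. It belongs to $T$. The remaining triple has weight $0.16$, masses $(6,1,s_k)$ and slopes $(r'+\eta's_i/0.96,\ r',\ r')$.

*Step 4.* In the remaining triple, freeze $P_j$. Split off, with relative weight $0.1$, the element of $T$ with slope $r'$ and masses $(6,1,10s_k-9)$. What remains has masses $(6,1,1)$ and slopes $(r'+\eta'',r',r')$, where

$$|\eta''|=|\eta'|s_i/0.864\le0.94|\eta|.$$

It lies in $\Sigma$, because $|r'|+25|\eta''|\le|r|+(1.5+23.5)|\eta|<1$. □

**Lemma 6.** *The set $U:=(\Sigma\cup T)^{\rm lc}$ is bounded and open.*

*Proof.* Boundedness is clear. It suffices to prove $\Sigma\cup T\subseteq\operatorname{int}U$, since then $U=(\operatorname{int}U)^{\rm lc}$.

Let $P$ have positive masses and $r_j=r_k$, and suppose that $U$ contains all triples near $P$ with $r_j=r_k$. Then $P\in\operatorname{int}U$. Indeed, (8) with $\beta=|g|^{1/2}$ splits any other triple near $P$ into two such triples. This proves $\Sigma\subseteq\operatorname{int}U$. In particular, the elements of $T$ with masses $(1,1,6)$ are interior points.

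Now let $P\in T$ and $P'\in T\cap\operatorname{int}U$ have the same slope and differ only in the $i$-th mass. Write $s_i=\lambda s_i'+(1-\lambda)s''$ with $\lambda\in(0,1)$ and $s''\in I$. If $\tilde P$ is near $P$ and $\tilde r_j=\tilde r_k$, split only its $i$-th entry:

$$\tilde P_i=\lambda\tilde P_i'+(1-\lambda)s''(1,\tilde r_j).$$

The first resulting triple is near $P'$ and the second lies in $T$. Thus $\tilde P\in U$, and the preceding paragraph gives $P\in\operatorname{int}U$. Changing one mass at a time reaches all of $T$. □

**Proposition 7.** *For every $\bar s\in I^3$ and every cube $Q$, there are piecewise constant functions $s:Q\to I^3$ and $\rho:Q\to(-1,1)$ with $\int|\rho|>0$ and*

$$\int_Q(s-\bar s)\cdot\mathcal Dv=\int_Q\rho\,s\cdot\mathcal Dv=0\quad\text{for all }v\in W^{2,p}(Q). \tag{9}$$

*Proof.* By Lemmas 5 and 6, Lemma 4(iii) applies to $U$ and $T$ with $\delta=0.84$. Start from the triple with masses $\bar s$ and slope zero. By (B), it is the barycentre of a laminate in $T$ with an atom of masses $(1,1,6)$ and slope zero. Split this atom by moving $r_3$ to $\pm1/50$, and apply Lemma 5 to both halves. By Step 2, the resulting laminate has an atom in $T$ with non-zero slope. Lemma 4(iii) now gives a field $Z_i=s_i(1,\rho)$ with $\int|\rho|>0$, and (7) is (9). □

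### 4.2 Application to the state equation

Let $R:=10^4$ and

$$N^1:=(-3,-4,-3),\quad N^2:=(-1,-1,-2),\quad N^3:=(1,2,1),\quad N^4:=(3,3,4).$$

These points are affinely independent, have sum zero, and satisfy $N^1<N^2<0<N^3<N^4$ componentwise. Fix $\varepsilon_*\in(0,1/3)$ so small that, after moving each point by at most $3\varepsilon_*$, the order and the affine independence persist and all barycentric coordinates of $0$ are at least $1/5$. For $M\in\mathbb R^3$ put

$$f_0(M):=\sum_{i=1}^3\Big(M_i+\sum_{l=1}^4\big(R^{2l}-R^{2l-2}\big)(M_i-N_i^l)^+\Big). \tag{10}$$

**Definition 8.** A convex $f\in C^1(\mathbb R^3)$ is an *admissible regularization* if its partial derivatives lie between two positive constants and $|f-f_0|\le\varepsilon_*$ on $[-5,5]^3$.

Mollifications and Moreau–Yosida regularizations of $f_0$ are admissible for all small parameters. So is the real-analytic function obtained by replacing $t^+$ in (10) with $\tau\log(1+e^{t/\tau})$ for small $\tau>0$. All of these have Lipschitz gradients. For admissible $f$, the function $F$ defined by $F(D^2y)=f(\mathcal Dy)$ satisfies the assumptions of Section 2.

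Fix an admissible $f$. Let $a\in[1/200,2000]^3$ and $l\in\{1,\dots,4\}$. The $i$-th summand in (10) has slopes $R^{2l-2}$ and $R^{2l}$ on the two sides of $N^l_i$. Hence

$$f_0(M)-f_0(N^l)-R^{2l-1}a\cdot(M-N^l)\ge|M-N^l|.$$

It follows that $f(M)-R^{2l-1}a\cdot M$ has an interior minimizer on the closed ball of radius $3\varepsilon_*$ around $N^l$. We choose one and call it $N^l(a)$. Then

$$\nabla f(N^l(a))=R^{2l-1}a. \tag{11}$$

Let $U_a$ be the open tetrahedron with vertices $N^l(a)$. Thus $\nabla f$ is parallel to $a$ at all four vertices, and every $U_a$ contains $0$.

**Lemma 9.** *Let $M\in U_a$, let $Q$ be a cube and let $\varepsilon\in(0,1)$. There is a piecewise constant $Z:Q\to U_a$ with $Z-M\in\mathcal DW_0^{2,p}(Q)$ and $0<|\{Z=0\}|\le\varepsilon|Q|$, such that every non-zero value of $Z$ is within $\varepsilon$ of a vertex.*

*Proof.* Take $\mathcal B=\mathcal D$. Then $\Lambda=[0,\infty)^3\cup(-\infty,0]^3$. Since $\Delta=\sum_i\Delta_i$, the Calderón–Zygmund inequality gives $\mathcal V(Q)=\mathcal DW_0^{2,p}(Q)$. Every probability measure on a finite, componentwise ordered set is a laminate: split off the smallest point and use induction.

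Let $T$ consist of $0$ and the points of $U_a$ within $\varepsilon$ of a vertex. If $z\in U_a$ and $t<1$ is close to $1$, then $z/t^2\in U_a$. With the barycentric coordinates $\beta_l$ of $z/t^2$, the measure

$$(1-t)\delta_0+t\sum_l\beta_l\,\delta_{tN^l(a)}$$

is a laminate in $T$ with barycentre $z$. So Lemma 4(iii) applies to $U_a$ and $T$. Use it for this laminate with $z=M$, $1-t<\varepsilon/2$, and $\varepsilon/2$ in place of $\varepsilon$. □

On the set $\{Z=0\}$ we remain free to change $a$. This allows us to alternate the two constructions.

**Proposition 10.** *For every cube $Q_0$ there are $\varphi\in W_0^{2,p}(Q_0)$ with $\mathcal D\varphi\in[-5,5]^3$ a.e. and a measurable $\theta:Q_0\to[R,10R^7]$ with the following properties.*

*(i) $\int\theta^{-1}\nabla f(\mathcal D\varphi)\cdot\mathcal Dv=0$ for all $v\in W_0^{2,p}(Q_0)$.*

*(ii) Every non-empty open subset of $Q_0$ contains the compact support of a bounded function $\kappa$ with*

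$$\int\kappa\ge\frac1{40}\int|\kappa|>0,\qquad\int\kappa\,\nabla f(\mathcal D\varphi)\cdot\mathcal Dv=0\quad\text{for all }v\in W^{2,p}(Q_0).$$

*Proof. Step 1: Iteration.* We construct successively finer partitions $\mathcal G_n$ of $Q_0$ into countably many cubes, up to null sets. We also construct functions

$$s_n\in I^3,\qquad\gamma_n\in\{1,10\},\qquad M_n\in U_{\gamma_ns_n}$$

that are constant on the cubes of $\mathcal G_n$. Start with $\mathcal G_0=\{Q_0\}$, $s_0=(1,1,1)$, $\gamma_0=1$ and $M_0=0$. Call $Q\in\mathcal G_n$ *free* if $M_n=0$ on $Q$.

On a free cube $Q$, apply Proposition 7 with $\bar s=s_n$, and call the result $(s_{n+1},\rho_Q)$. After a change of sign we may assume $\int\rho_Q\ge0$. Put $\gamma_{n+1}=1$ where $\rho_Q>0$, and $\gamma_{n+1}=10$ elsewhere in $Q$. Partition $Q$ into cubes on which $s_{n+1}$ and $\rho_Q$ are constant, and call them the *cells* of $Q$. A cube that is not free is its own only cell, and there $s_{n+1}=s_n$ and $\gamma_{n+1}=\gamma_n$.

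In both cases $M_n\in U_a$ for $a=\gamma_{n+1}s_{n+1}$. On every cell, Lemma 9 with $\varepsilon_n:=2^{-n}/80$ turns $M_n$ into a new field $M_{n+1}$. Let $\mathcal G_{n+1}$ refine the cells into cubes of diameter at most $2^{-n}$ on which $M_{n+1}$ is constant.

*Step 2: Limit.* The sequence $(M_n)$ is a bounded martingale for these partitions, and it lies in the closed space $\mathcal DW_0^{2,p}(Q_0)$. It therefore converges a.e. and in $L^p$ to some $M=\mathcal D\varphi$.

Since $\sum\varepsilon_n=1/40$, almost every point lies in only finitely many free cubes. At such a point $(s_n,\gamma_n)$ is eventually constant, with value $(s,\gamma)$, and $M$ is a vertex $N^l(\gamma s)$. By (11),

$$\nabla f(\mathcal D\varphi)=\theta s,\qquad\theta:=\gamma R^{2l-1}.$$

Let $C$ be a cell of a cube in $\mathcal G_n$. All later changes of $s_{n+1}$ in $C$ occur on subcubes and obey the first identity in (9). By dominated convergence,

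$$\int_C(s-s_{n+1})\cdot\mathcal Dv=0\quad\text{for all }v\in W^{2,p}(Q_0). \tag{12}$$

Likewise $\int_{Q_0}(s-s_0)\cdot\mathcal Dv=0$. Since $s_0\cdot\mathcal Dv=\Delta v$, this proves (i).

*Step 3: The functions $\kappa$.* Every cube of $\mathcal G_n$ contains a free cube of $\mathcal G_{n+1}$. Hence every non-empty open subset of $Q_0$ contains the closure of a free cube $Q$, say $Q\in\mathcal G_n$. Put $\kappa:=\rho_Q/\theta$, extended by zero. As $\rho_Q$ is constant on cells, (12) and (9) give

$$\int\kappa\,\nabla f(\mathcal D\varphi)\cdot\mathcal Dv=\int_Q\rho_Q\,s_{n+1}\cdot\mathcal Dv=0.$$

To estimate $\int\kappa$, fix a cell $C$ of $Q$, and let $a$ be the value of $\gamma_{n+1}s_{n+1}$ on it. Let $E\subseteq C$ be the union of the free cubes of later generations, so that $|E|\le|C|/40$. The field $M$ has mean zero on $C$ and on each maximal free cube in $E$. It therefore has mean zero on $C\setminus E$, where it takes only the four values $N^l(a)$. Consequently $M=N^1(a)$ on at least a fifth of $C\setminus E$.

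If $\rho_Q>0$ on $C$, then $\theta=R$ on this part, so the mean of $R/\theta$ over $C$ is at least $\frac15\cdot\frac{39}{40}\ge\frac7{40}$. Otherwise $\theta\ge10R$ on $C\setminus E$, and this mean is at most $\frac1{10}+\frac1{40}=\frac5{40}$. Summing over the cells and using $\int\rho_Q\ge0$ and $\theta\ge R$, we get

$$R\int\kappa\ge\frac7{40}\int\rho_Q^+-\frac5{40}\int\rho_Q^-\ge\frac1{40}\int|\rho_Q|\ge\frac R{40}\int|\kappa|>0.\qquad□$$

## 5 Non-smoothness of the solution operator

Inserting Proposition 10 into a given state yields the main result.

**Theorem 11.** *Let $d\ge3$, and let $F(D^2y)=f(\mathcal Dy)$ with an admissible regularization $f$. There is a set of loads $w\in L^\infty(\Omega)$, dense in $L^p(\Omega)$, with the following properties.*

*(i) If $h\in W$ is continuous and non-zero at some point of $\Omega$, then $J(w;h)(x)>0$ for every $x\in\Omega$.*

*(ii) For every non-zero finite measure $y^*\ge0$ on $\Omega$, the set $D^*S(w)(y^*)$ is infinite-dimensional.*

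*(iii) For $h$ as in (i) and $1<q\le p$, we have $\|S(w+th)-S(w)\|_{W^{2,q}}/|t|\to\infty$ as $t\to0$.*

*Proof.* The map $A$ is Lipschitz and onto, and $Y\cap C^\infty(\overline\Omega)$ is dense in $Y$. So it suffices to approximate $A(y_0)$ for $y_0\in Y\cap C^\infty(\overline\Omega)$. Let $\varepsilon>0$, let the box $U=(-c,c)^3$ contain the range of $\mathcal Dy_0$, and let $(O_m)_{m\geq1}$ be a base of the topology of $\Omega$ consisting of balls.

We choose cubes $Q_m$ and functions $\psi_m$ inductively. If $O_m$ meets a cube already chosen, put $\psi_m=0$ and choose no cube. Otherwise apply Lemma 4(i), and then (B) and Lemma 4(ii), with $\mathcal B=\mathcal D$. This gives a smooth $\psi_m$, supported in a cube in $O_m$ of measure at most $2^{-m}\varepsilon$, such that $\mathcal D(y_0+\psi_1+\dots+\psi_m)$ takes values in $U$ and vanishes on a subcube $Q_m$.

The chosen cubes are disjoint, their union is dense, and later corrections vanish on them. Let $\varphi_m$ be the function of Proposition 10 on $Q_m$, and set

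$$y:=y_0+\sum_m\psi_m+\sum_m\varphi_m,\qquad w:=A(y).$$

The $L^p$ norms of $\mathcal D\psi_m$ and $\mathcal D\varphi_m$ are at most $C(2^{-m}\varepsilon)^{1/p}$. Hence both series converge in $Y$, and $\|w-A(y_0)\|_W\le C\varepsilon^{1/p}$. Moreover, $\mathcal Dy$ is bounded, so $w$ is bounded, and $\mathcal Dy=\mathcal D\varphi_m$ on $Q_m$.

ad (i): Let $h$ be continuous and non-zero at $x_0$. Choose a ball on which $|h-h(x_0)|\le|h(x_0)|/80$. It meets some $Q_m$, and Proposition 10(ii) provides $\kappa$ supported in the intersection. Then

$$\Big|\int\kappa h\Big|\ge\frac{|h(x_0)|}{80}\int|\kappa|>0.$$

On $Q_m$ we have $Lv=-\nabla f(\mathcal D\varphi_m)\cdot\mathcal Dv$, so Lemma 3 applies.

ad (ii): By (i) and (4), no non-zero $h\in C(\overline\Omega)$ annihilates $D^*S(w)(y^*)$. This excludes a finite-dimensional span.

ad (iii): We have $-b_t:D^2z_t=h$ with $b_t:=\int_0^1F'(D^2y+\tau tD^2z_t)\,\mathrm d\tau$. With $\kappa$ as above,

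$$\int\kappa h=\int\kappa\,\big(F'(D^2y)-b_t\big):D^2z_t.$$

Suppose that $z_t$ is bounded in $W^{2,q}$ along a sequence $t\to0$. Then $b_t\to F'(D^2y)$ boundedly and in measure. The right-hand side thus tends to zero, a contradiction. □

The dimension cannot be lowered, and the bounded loads cannot be replaced by continuous ones. For the second claim we use Caffarelli's perturbation argument, cf. [CC95, CH03].

**Theorem 12.** *Let $F$ be as in Section 2 and let $w\in W$. Assume that*

*(a) $d=2$, or*

*(b) $F'$ is uniformly continuous and $w$ is continuous in $\Omega$.*

*Then $J(w;h)\equiv0$ for all $h\in W$, and $D^*S(w)(y^*)$ is a singleton for every finite measure $y^*\ge0$ on $\Omega$.*

*Proof.* By (4), only the first claim needs proof. By Lemma 1 we may assume that $h$ is bounded. Comparison with a quadratic function through (P1) then gives $|z_t(x)|\le C(1-|x|^2)$.

Let $r<1$, and suppose that $Lz=h$ has a solution on $B_r(0)$ as in (P5). Then $A(y+tz)=w+th+o(t)$ in $L^d(B_r(0))$. Applying (P1) to $\pm(S(w+th)-y-tz)$ gives

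$$\sup_{B_r(0)}|z_t-z|\le C(1-r^2)+o(1)\quad\text{as }t\to0.$$

Thus $J(w;h)\le2C(1-r^2)$ on $B_r(0)$, and $r\to1$ proves the claim.

In case (a), $z$ exists by (P5). In case (b), it suffices to show that $F'(D^2y)$ has vanishing mean oscillation locally in $\Omega$, since a cut-off then extends it from $B_r(0)$ to an elliptic field as in (P5).

Let $x$ range over a compact subset of $\Omega$, and let $\omega$ be a modulus of continuity of $w$ near this set. For small $\varrho$ put

$$e(x,\varrho):=\varrho^{-2}\inf_\pi\sup_{B_\varrho(x)}|y-\pi|,$$

where $\pi$ runs through the quadratic polynomials with $-F(D^2\pi)=w(x)$. For fixed $\varrho$, this is bounded uniformly in $x$.

Let $v$ solve $-F(D^2v)=w(x)$ in $B_\varrho(x)$ with the boundary values of $y$. By (P1), $|y-v|\le C\varrho^2\omega(\varrho)$. Apply (P4) to $v-\pi$ and the operator $F(\,\cdot+D^2\pi)+w(x)$. The second-order Taylor polynomial of $v$ at $x$ competes in the infimum, so for $\delta\le1/2$,

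$$e(x,\delta\varrho)\le C\delta^\alpha e(x,\varrho)+C\delta^{-2}\omega(\varrho).$$

Fixing $\delta$ with $C\delta^\alpha\le1/2$ and iterating, we get $e(x,\varrho)\to0$ uniformly in $x$. The second estimate in (P4) now yields

$$\inf_\pi\ \varrho^{-d}\int_{B_{\varrho/2}(x)}|D^2y-D^2\pi|\le C\big(e(x,\varrho)+\omega(\varrho)\big)\to0.$$

So $D^2y$ has vanishing mean oscillation locally. The same holds for $F'(D^2y)$, because $F'$ is bounded and uniformly continuous. □

### 5.1 Application to optimal control

Corners remain visible with finitely many continuous actuators. Let $h_1,\dots,h_n\in C(\overline\Omega)$ be linearly independent, let $\alpha>0$, and consider

$$\text{minimize}\quad\mathcal J(u):=\int_\Omega S\Big(w+\sum_iu_ih_i\Big)\,\mathrm dx+\frac\alpha2|u-u_d|^2\quad\text{over }u\in\mathbb R^n.$$

This is a convex problem of the type treated in [HS21, Section 5].

**Corollary 13.** *Let $F$ and $w$ be as in Theorem 11. For every $u_d$ in a non-empty open subset of $\mathbb R^n$, there is $c>0$ such that*

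$$\mathcal J(u)\ge\mathcal J(0)+c|u|\quad\text{for all }u\in\mathbb R^n.$$

*In particular, $\mathcal J$ is not differentiable at its minimizer, and every subgradient at any other control has norm at least $c$.*

*Proof.* Let $y^*$ be Lebesgue measure and put

$$G:=\Big\{\Big(\int w^*h_i\Big)_{i=1}^n:\ w^*\in D^*S(w)(y^*)\Big\}.$$

By Theorem 11(i) and (4), this convex set has positive width in every direction. It therefore has interior points. If it contains the closed ball of radius $c$ around $\alpha u_d$, then

$$\mathcal J(u)-\mathcal J(0)\ge\sup_{g\in G}(g-\alpha u_d)\cdot u\ge c|u|.$$

A subgradient $g$ at $u$ satisfies $g\cdot u\ge\mathcal J(u)-\mathcal J(0)$, which gives the last claim. □

## 6 Conclusion

For the equations (1), the inversion formula of [HS21] identifies the subdifferential with the set of all non-negative adjoint states. If $F'$ is uniformly continuous, this set is a singleton in the plane and at continuous loads. In every higher dimension it can be infinite-dimensional on a dense set of bounded loads, even for real-analytic $F$. The subdifferential calculus is therefore needed for smooth state equations as well. We have not optimized the ellipticity ratio $R^8$, and the construction does not decide the question for rotationally invariant $F$.

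## A Appendix

*Proof of Lemma 4.* ad (i): Let $Q'$ have centre $x$ and side length $r$, and let $\pi$ be the second-order Taylor polynomial of $\varphi$ at $x$. Put $\psi:=\chi(\pi-\varphi)$, where $\chi\in C_c^\infty(Q')$ is a rescaled fixed cut-off that equals one on the half cube. Then $|D^2\psi|\le Cr$, uniformly for $x$ in the compact set. Thus $Z+\mathcal B\psi=Z(x)+O(r)$ on $Q'$, with no error on the half cube.

ad (ii): We use induction on the definition of a laminate. Let $\nu=\lambda\nu'+(1-\lambda)\nu''$, where the barycentres of $\nu'$ and $\nu''$ satisfy $z'-z''=\mathcal B(\xi)c$. We may take $\xi\neq0$. The segment $[z',z'']$ is a compact subset of $U$.

Mollifying a step function of mean zero gives a smooth $1$-periodic $g$ with $-\lambda\le g''\le1-\lambda$, such that $g''$ equals $1-\lambda$ and $-\lambda$ on intervals of length almost $\lambda$ and $1-\lambda$, respectively. Let $\chi\in C_c^\infty(Q;[0,1])$ equal one on a cube of almost full measure. For $\varphi:=m^{-2}\chi\,g(m\xi\cdot x)c$ we have

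$$\mathcal B\varphi=\chi\,g''(m\xi\cdot x)(z'-z'')+O(1/m),$$

and the error vanishes on that cube. For large $m$, the field $z+\mathcal B\varphi$ takes values in $U$. It equals $z'$ and $z''$ on finite disjoint unions of cubes of measure almost $\lambda|Q|$ and $(1-\lambda)|Q|$. Apply the induction hypothesis on these cubes.

ad (iii): Let $Z_0$ be the field from (ii), and let $G_0$ be the union of the cubes from (ii) whose atoms lie in $T$. Suppose that $Z_n\in z+\mathcal BC_c^\infty(Q)$ takes values in $U$, and that $G_n$ is a finite disjoint union of cubes on each of which $Z_n$ is a constant in $T$.

Cover at least half the measure of $Q\setminus\overline{G_n}$ by finitely many small disjoint cubes inside this set. On each of them apply (i). On each half cube, apply (ii) with $\varepsilon=1/2$ and a laminate giving $T$ weight at least $\delta$. This yields $Z_{n+1}$ and $G_{n+1}\supseteq G_n$ with the same properties, with $Z_{n+1}=Z_n$ on $G_n$, and with

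$$|Q\setminus G_{n+1}|\le(1-2^{-d-2}\delta)\,|Q\setminus G_n|.$$

The sequence $(Z_n)$ is uniformly bounded and eventually constant at almost every point. Its limit in $L^p$ is the required field. □
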